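# Bounding the Worst-Case Loss of Affine Feedback Braking for Automated Vehicles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vehicle that must slow down by a given point can coast disengaged, coast engaged, and then brake. Alvarez Prado, Nenchev and Rathgeber minimize a weighted sum of duration and squared braking effort over such maneuvers, and approximate the braking control by an affine function of the velocity. This paper determines the worst-case cost ratio of that approximation to within 0.7%. We assume quadratic air drag and a constant slope with positive combined rolling and grade resistance. For all weights, braking limits and feasible targets, the best affine law costs at most $7/6$ times the three-phase optimum. Explicit examples show that no factor below $1.1588$ is valid. With zero feedback gain, the exact worst-case factor is $4/3$. Both guarantees require removing an auxiliary discriminant constraint from the published parametric program. With it, the program can be infeasible for feasible stops, even for the vehicle of the original case study.

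**Index Terms:** Trajectory Planning, Switched Systems, Optimal Control, Approximation Guarantees

## I. Introduction

An anticipatory planner can use a known speed limit or stop line to replace part of a braking maneuver by coasting. Alvarez Prado, Nenchev and Rathgeber [1] formulate this as a switched Optimal Control Problem (OCP). Their direct method restricts the braking command to an affine velocity feedback, which leaves a Nonlinear Program (NLP) with four variables. In their simulation, this raises the cost from $14.01588$ to $14.01591$. The question addressed here is how much an exact solver can gain on other instances.

Optimality conditions for energy-efficient driving are well developed for cars [2] and trains [3]. Constrained minimum-effort problems with linear dynamics have real-time algorithms [4] and recent closed-form solutions [5]. Simple velocity profiles have also long been compared in servo design, see e.g. [6]. For a rest-to-rest double integrator with fixed duration, triangular and best trapezoidal profiles need $4/3$ and $9/8$ times the minimal effort. Those classical factors cover neither air drag nor saturation nor coasting modes. We are not aware of an earlier worst-case guarantee or lower bound for the method of [1].

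For constant slopes with positive resistance, we prove that the worst-case ratio of affine feedback lies between $1.1588$ and $7/6$, and that the ratio of constant braking is exactly $4/3$. The feedback gain thus roughly halves the worst-case loss. The upper bounds use two standard devices: velocity as the independent variable, and a multiplier certificate in the spirit of Everett [7]. The main work is to construct certificates for all parameter values.

Sec. II states the model and the results. Secs. III and IV prove the upper and lower bounds. Sec. V shows why one constraint of the published NLP must be removed. The appendices contain the integral estimates.

## II. Problem Formulation

The model of [1] is
$$\dot s=v,\qquad \dot v=-r(v)-b,\qquad r(v)=a+cv^2. \tag{1}$$
Here $c>0$ is the air resistance coefficient and $a$ is the rolling and grade deceleration. We assume $a>0$, as do the coasting formulas of [1].

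A *plan* leads from velocity $v_0$ to $v_f\in[0,v_0)$ over a prescribed distance. It has three consecutive phases, any of which may be empty:

1. disengaged coasting, with $b=0$;
2. engaged coasting, with $b=a_{\rm eng}>0$;
3. braking, with measurable $b(t)\in[0,M]$, where $0<M<\infty$.

Up to a constant factor, the cost in [1] is
$$J=\int_{\rm braking}b^2\,dt+w\,(t_f-t_0),\qquad w=2w_t/w_u>0, \tag{2}$$
with free final time. Let $J^*$ be its infimum over all plans. Let $J^{\rm aff}$ be the infimum over plans whose braking phase follows
$$b=u_mv-u_n, \tag{3}$$
and $J^{\rm con}$ the infimum over those with $u_m=0$.

The NLP of [1] optimizes over (3), but additionally imposes
$$g_c=u_m^2-4c(a-u_n)\ge0, \tag{4}$$
so that its logarithmic formulas are real. We do **not** impose (4) in defining $J^{\rm aff}$ or $J^{\rm con}$. Closed forms remain available: time, distance and cost are integrals of rational functions with the quadratic denominator $r+b$, and give arctangents when $g_c<0$.

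**Theorem 1.** Every feasible instance with $a>0$ satisfies
$$J^{\rm aff}\le\tfrac76J^*,\qquad J^{\rm con}\le\tfrac43J^*.$$

**Theorem 2.** Over these instances,
$$\sup\frac{J^{\rm aff}}{J^*}\ge\frac{16051}{13851}>1.1588,\qquad \sup\frac{J^{\rm con}}{J^*}=\frac43 .$$

## III. Multiplier Approach for the Upper Bounds

### A. Reduction to the braking phase

Since $\dot v\le-a<0$, a braking phase that starts at velocity $v_b$ is described by a *profile* $b:[v_f,v_b]\to[0,M]$. Its length and cost are
$$L(b)=\int_{v_f}^{v_b}\frac{v\,dv}{r+b},\qquad J(b)=\int_{v_f}^{v_b}\frac{b^2+w}{r+b}\,dv. \tag{5}$$
From now on $dt=dv/(r+b)$, so $t$ is the time to go. A profile is *truncated affine* if it is affine on some $[v_f,v_c]$ and zero above $v_c$. It is a *step* if the affine part is constant.

**Proposition 1.** For every profile $\beta$ there is a truncated affine profile of the same length and cost at most $\frac76J(\beta)$. There is also a step of the same length and cost at most $\frac43J(\beta)$.

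*Proof of Theorem 1 from Proposition 1.* Replace the braking phase of any plan by such a profile. Above $v_c$ the vehicle now coasts, possibly with the modes out of order. Use instead disengaged coasting above some $v_1\in[v_c,v_0]$ and engaged coasting below it. By continuity, $v_1$ can be chosen to preserve the distance.

The resulting change $\Delta$ in $dt/dv$ is nonpositive below $v_1$ and nonnegative above, and $\int v\Delta\,dv=0$. Hence $v_1\int\Delta\,dv=\int(v_1-v)\Delta\,dv\le0$, and $\Delta=0$ if $v_1=0$. The reordering therefore does not increase the duration, and it leaves the effort unchanged. ∎

We choose the length unit so that $c=1$. The time unit remains free and will be chosen separately in each argument.

### B. Formulation of the certificates

For $\mu\in\mathbb R$, define
$$\Sigma_\mu(b)=\min_\beta\,[J(\beta)+\mu L(\beta)]-\tfrac67J(b)-\mu L(b). \tag{6}$$
We say that $\mu$ *certifies* $b$ if $\Sigma_\mu(b)\ge0$. In that case $J(b)\le\frac76J(\beta)$ for every $\beta$ of the same length.

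Write $x_+=\max(x,0)$. The minimum in (6) is attained pointwise by $\min(M,p)$, where $p(v)\ge0$ solves
$$p^2+2rp=(w+\mu v)_+ . \tag{7}$$
Indeed, where $w+\mu v<0$ the minimizer is zero, and elsewhere
$$\frac{b^2+w+\mu v}{r+b}=2p+\frac{(b-p)^2}{r+b}. \tag{8}$$

**Lemma 1.** If $\mu\le0$, then $p^2\le w$ and $p$ decreases strictly while positive. If $\mu>0$, then $p$ rises strictly to a peak $\hat p$ at some $v_p>0$ and then falls strictly, and $\mu=4v_p\hat p$. On both branches,
$$dv=\frac{(r+p)\,|dp|}{\sqrt{Q(p)}},\qquad Q(y)=\frac{\mu^2}4+2wy-4ay^2-2y^3. \tag{9}$$
Moreover $Q(y)=(\hat p^2-y^2)S(y)$, where
$$S(y)=4a+2\hat p+2\,\frac{y^2-w}{\hat p+y}$$
is increasing. On the rising branch, $w\le p^2+2ap$ and $Q(p)$ decreases.

*Proof.* For $y>0$, the inequality $p\ge y$ is equivalent to
$$2yv^2-\mu v+y^2+2ay-w\le0. \tag{10}$$
So the superlevel sets are intervals, and each positive value is taken at most twice. Also $p\to0$ as $v\to\infty$. Differentiating (7) gives $(r+p)p'=\mu/2-2vp$, which yields the shape and the formula for $\mu$. Squaring this and using (7) gives (9), and $Q(\hat p)=0$ gives the factorization. Finally, $w=p(0)^2+2ap(0)$, so on the rising branch $Q'(p)=2w-8ap-6p^2<0$. ∎

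Let $P=\max_{[v_f,v_b]}p$. For a braking level $\ell\in(0,M]$, put
$$z=\frac p\ell,\qquad \omega=\frac w{\ell^2},\qquad k=\begin{cases}1-z,&\ell<M,\\(1-z)_+,&\ell=M.\end{cases}$$
By (8), the choice $b=\ell$ exceeds the pointwise minimum by at most $\ell^2k^2\,dt$ where $w+\mu v\ge0$. The choice $b=0$ exceeds it by at most $\ell^2z^2\,dt$.

### C. Step profiles

Set $\ell_0=0.81$ and $z_1=1-1/\sqrt7$. Let $b_\mu$ be the step with level $\ell=\min(M,\ell_0P)$ whose cutoff $v_c$ is the largest velocity in $[v_f,v_b]$ with $p\ge3\ell/7$. If $P=0$, then $b_\mu=0$ is certified. Otherwise,
$$\Sigma_\mu(b_\mu)\ge\ell^2\int\Big(\Psi+\frac\omega7\Big)dt,\qquad \Psi=\begin{cases}\frac17-k^2,&v\le v_c,\\-z^2,&v>v_c.\end{cases} \tag{11}$$

**Lemma 2.** The step $b_\mu$ is certified by $\mu$ if (i) $p(v_f)\ge z_1\ell$, or (ii) $p(v_b)\le0.79P$.

The proof is in Appendix I. Condition (i) covers all $\mu\le0$.

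### D. Untruncated profiles

In the remaining case, $p$ starts low and ends near its maximum. This is where the feedback gain is needed.

**Lemma 3.** If $\mu\ge0$ and $p(v_b)\ge0.79P$, then $\mu$ certifies a profile that is affine on all of $[v_f,v_b]$.

*Proof.* Set $U=15/14$ and $\ell=\min(M,P/U)$, and scale time so that $a+\ell=1$. Substitute $v=\tan\theta$, with $\theta\in[\theta_f,\theta_b]$ and $\Theta=\theta_b-\theta_f$. Then $d\theta=dv/(r+\ell)$. Define
$$m=\frac\mu{2\ell},\qquad n=\frac{\ell(1+\omega)}2,\qquad q=m\sin\theta\cos\theta .$$
Equation (7) becomes
$$q=z-\tfrac\ell2(2z-z^2+\omega)\cos^2\theta. \tag{12}$$
Since $2z-z^2\le1$,
$$z-n\cos^2\theta\le q\le z-n(2z-z^2)\cos^2\theta. \tag{13}$$
Introduce the averages
$$K=\frac1\Theta\int k^2d\theta,\qquad \Lambda=\frac{\int(v_b-v)\,q\,d\theta}{\int(v_b-v)\,d\theta}.$$
If $K\le(1+\omega)/7$, the constant profile $\ell$ is certified. Otherwise, Appendix II shows that
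$$n\le0.55,\qquad K\le\frac{0.3377-0.48n}{U-n},\qquad K\Lambda\le0.1142-0.15n. \tag{14}$$

Take $b=\ell(1-g)$, where $g\in[0,1]$ is a multiple of $v_b-v$, and put $H=\Theta^{-1}\int g\,dt$. The function $g$ is concave in $\theta$, and
$$dt/d\theta=(1-\ell g\cos^2\theta)^{-1}\ge1.$$
Hence every $H\in[0,\frac12]$ can be attained. Comparing (6) for $b$ and for the constant $\ell$ gives
$$-\frac{\Sigma_\mu(b)}{\ell^2}\le\Theta\Big(K-\frac{1+\omega}7\Big)+\int\Big[2g\Big(q+\frac67n\cos^2\theta-\frac67\Big)+\frac67g^2\Big]dt. \tag{15}$$

We first bound the term containing $q$. By (13) and (14),
$$\Lambda\le0.8-n<0.79U-n\le q(\theta_b).$$
As $q$ is concave, $q-\Lambda$ changes sign once, from negative to positive. Since $\int g(q-\Lambda)\,d\theta=0$ and $dt/d\theta$ decreases, we get $\int gq\,dt\le\Lambda H\Theta$.

Next, put $\tau=\Theta^{-1}\int\ell g\cos^2\theta\,dt\le\ell H$. The duration of $b$ is $T=(1+\tau)\Theta$. Because $dv/dt=r+b$ increases, $g$ is concave in $t$. Favard's inequality [8] states that a nonnegative concave function on an interval of length $T$ satisfies $T\int g^2\le\frac43(\int g)^2$. Therefore
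$$-\frac{\Sigma_\mu(b)}{\ell^2\Theta}\le K-\frac{1+\omega}7+2H\Big(\Lambda-\frac67\Big)+\frac67(1+\omega)\tau+\frac{8H^2}{7(1+\tau)}.$$
The right side increases with $\tau$, so we may put $\tau=\ell H$. Replacing $1+\ell H$ in the last denominator by $1+2nH$ changes that term by at most $\frac87H^3\omega\le\omega/7$. Thus
$$-\frac{\Sigma_\mu(b)}{\ell^2\Theta}\le K-\frac17+2H\Big(\Lambda-\frac67(1-n)\Big)+\frac{8H^2}{7(1+2nH)}. \tag{16}$$

Choose $H=\sigma/(1-2n\sigma)$ with $0<\sigma\le0.3$, so that $H<\frac12$. Multiplied by $K/(2H)$, the right side of (16) equals
$$K\Lambda+nK(1-K)+K\Big(\frac{K-1/7}{2\sigma}+\frac{4\sigma-6}7\Big). \tag{17}$$
From (14) we have $K<0.32$ and
$$n\le\frac{0.3377-UK}{0.48-K}\le2.82\,(0.36-K),$$
where the last step is a quadratic inequality with negative discriminant. Also $K(1-K)-0.15\le0.54\,(K-0.1798)$. So (17) is at most
$$R_\sigma(K)=0.1142+1.523\,(0.36-K)(K-0.1798)_++K\Big(\frac{K-1/7}{2\sigma}+\frac{4\sigma-6}7\Big).$$
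This function is convex, because $1/(2\sigma)>1.523$. It is therefore negative on each of the following intervals.

| Interval of $K$ | $\sigma$ | $10^5R_\sigma$ at left end | $10^5R_\sigma$ at right end |
|---|---|---|---|
| $[1/7,\,0.16]$ | $0.10$ | $<-8$ | $<-8$ |
| $[0.16,\,0.18]$ | $0.15$ | $<-8$ | $<-231$ |
| $[0.18,\,0.23]$ | $0.25$ | $<-94$ | $<-6$ |
| $[0.23,\,0.32]$ | $0.30$ | $<-17$ | $<-221$ |

The intervals cover all possible $K$, so some $b$ is certified. ∎

**Lemma 4.** Under the hypotheses of Lemma 3, and with $\frac67$ replaced by $\frac34$ in (6), the constant profile $\ell=\min(M,2P/3)$ is certified.

*Proof.* It suffices to show $\int(\frac14-k^2)\,dt\ge0$. The integrand is negative only where $z<\frac12$, which can happen only on the rising branch. That branch then passes through all $z\in[\frac12,\frac32]$. Along it, Lemma 1 gives
$$\frac{dt}{dz}=\frac{r+p}{r+\ell}\cdot\frac{\ell}{\sqrt{Q(p)}}.$$
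This increases for $z\le1$ and afterwards stays above its value at $z=1$. The integral is therefore at least a positive multiple of $\int_0^{3/2}[\frac14-(1-z)^2]\,dz=0$. ∎

### E. Matching the distance

*Proof of Proposition 1.* Let $\mathcal A$ be the closed set of $\mu\ge0$ with $p(v_b)\ge0.79P$.

For $\mu\in\mathcal A$, let $\mathcal B_\mu$ be the set of untruncated affine profiles certified by $\mu$. It is compact, and nonempty by Lemma 3. It is convex because $[\frac67(b^2+w)+\mu v]/(r+b)$ is convex in $b$. For $\mu\notin\mathcal A$, let $\mathcal B_\mu=\{b_\mu\}$, which is certified by Lemma 2.

By Lemma 1, $b_\mu$ depends continuously on $\mu$ in $L^1$. At a boundary point of $\mathcal A$, it is untruncated and, by continuity, certified. Hence $\mu\mapsto L(\mathcal B_\mu)$ is a bounded set-valued map with closed graph whose values are nonempty intervals. Its range is therefore an interval.

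As $\mu\to-\infty$, we have $L(b_\mu)\to L(0)$. For large $\mu$, the function $p$ increases on $[v_f,v_b]$ and $\int(M-p)_+^2dv$ is arbitrarily small, so the constant $M$ belongs to $\mathcal B_\mu$. Every length in $[L(M),L(0))$ is thus attained by a certified profile. The length $L(0)$ is attained only by $\beta=0$, which is itself a step.

For the second assertion, repeat the argument with $\frac34$ in (6), constant profiles in place of affine ones, and Lemma 4 in place of Lemma 3. ∎

## IV. Construction for the Lower Bounds

*Proof of Theorem 2.* For small $\varepsilon>0$, take
$$v_0=a=1,\quad v_f=0,\quad M=\varepsilon,\quad c=a_{\rm eng}=\varepsilon^2,\quad w=\varepsilon^3.$$
Describe a plan by $f(v)=b/\varepsilon\in[0,1]$ while braking and $f=0$ while coasting. Uniformly over all plans,
$$\text{distance}=\frac12-\varepsilon\int_0^1vf\,dv+O(\varepsilon^2),\qquad J=\varepsilon^2\int_0^1f^2dv+O(\varepsilon^3).$$

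Fix $\gamma\in(0,1]$ and prescribe the distance covered by $f^*=\min(1,v/\gamma)$. Then $J^*\le\varepsilon^2(1-2\gamma/3)+O(\varepsilon^3)$, and every feasible plan satisfies
$$D:=\int vf\,dv=\frac12-\frac{\gamma^2}6+O(\varepsilon).$$

If $f$ is affine on $[0,v_c]$ and zero above, then
$$\int f\,dv=\frac{3D}{v_c}-\frac{v_cf(v_c)}2\ge3D-\frac12=1-\frac{\gamma^2}2+O(\varepsilon).$$
The function $f_0=1-\gamma^2+\gamma^2v$ has $\int f_0=1-\gamma^2/2$ and $\int vf_0=\frac12-\gamma^2/6$. Hence $\int f_0(f-f_0)\ge-O(\varepsilon)$, and
$$\int f^2\ge\int f_0^2-O(\varepsilon)=1-\gamma^2+\frac{\gamma^4}3-O(\varepsilon).$$
With $\gamma=4/9$, this gives
$$\liminf_{\varepsilon\to0}\frac{J^{\rm aff}}{J^*}\ge\frac{1-\gamma^2+\gamma^4/3}{1-2\gamma/3}=\frac{16051}{13851}.$$

For constant braking, take $\gamma=1$. A step has $\int f^2=4D^2/v_c^3\ge\frac49-O(\varepsilon)$, whereas $\int f^{*2}=\frac13$. This recovers the classical factor $4/3$, and Theorem 1 shows that no instance is worse. ∎

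## V. Case Study

We now show that the NLP has no finite guarantee if (4) is kept. The vehicle and road of [1] have
$$c\approx1.3038\cdot10^{-4}\ {\rm m^{-1}},\quad a\approx0.4894\ {\rm m/s^2},\quad a_{\rm eng}=0.4\ {\rm m/s^2},\quad M=2\ {\rm m/s^2}.$$
Consider a full stop from $150$ km/h. The shortest stopping distance is
$$\frac1{2c}\ln\Big(1+\frac{cv_0^2}{a+M}\Big)<334\ {\rm m}.$$
Disengaged coasting takes more than $1400$ m, and all intermediate distances are feasible.

Let $d=r+b>0$ be the total deceleration. Under (3) we have $(d')^2=4cd+g_c$. So (4) forces $\sqrt d$ to be monotone during braking, with slope at least $\sqrt c$ in magnitude.

In SI units, $\sqrt d\le\varrho:=1.648$ while braking, and $\sqrt d<1.06<\varrho-\sqrt c\,v_0$ while coasting. For each $y\in[0,v_0]$, the velocities with $\sqrt d>\varrho-\sqrt c\,y$ thus have measure at most $y$. By rearrangement, the distance $\int v\,dv/d$ is at least
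$$\int_0^{v_0}\frac{v\,dv}{(\varrho-\sqrt c\,(v_0-v))^2}=\frac{-\ln(1-\xi)-\xi}c>398\ {\rm m},\qquad \xi=\frac{\sqrt c\,v_0}\varrho\approx0.2887.$$

The published NLP is therefore infeasible for every stopping distance from $334$ m to $398$ m, although the OCP is feasible. Without (4), Theorem 1 applies to all these stops.

## VI. Conclusion and Outlook

On a constant slope with positive resistance, and with the discriminant constraint removed, the global optimum of the four-variable NLP costs at most one sixth more than the three-phase optimum. The excess can exceed 15.8%. Without the feedback gain, the worst-case excess is exactly one third.

The exact affine constant within $[1.1588,\,7/6]$ is not determined here. The examples of Sec. IV use weak brakes and a small time weight, so better guarantees may hold on restricted parameter ranges. The case $a\le0$, where the velocity need not be monotone, is not covered.

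## Appendix I: Estimates for the Step Profile

We prove Lemma 2. Scale time so that $P=1$, and put $\kappa=1/(1+2a)$. Then $\ell\le\ell_0$, and $\Psi\ge0$ wherever $z\ge z_1$.

If $\mu>0$ and $v>v_c$, then $p\le3\ell_0/7$, and (7) gives $p^2+2rp\ge1+2a$. Thus $p/r\le2\kappa p^2/(1-p^2)\le0.275\kappa$. On the part of the falling branch with $z\le z_1$, we therefore have
$$\frac{r+p}{r+b_\mu}\le1+0.275\kappa. \tag{18}$$

### A. Case (i)

Here $\Psi$ is negative only on the falling branch, where $\Psi\ge-9/49$. Also $\omega/7\ge9w/49$. If $w\ge1$, the integrand of (11) is nonnegative. By Lemma 1, this includes all $\mu\le0$.

Let $w<1$, and suppose that $\Psi$ takes negative values. There we have $\Psi+\omega/7\ge(1-w)\Psi$, and the falling branch first passes through all $z\in[z_1,1/\ell_0]$. For $0\le y\le y'\le1$,
$$Q(y')-Q(y)\le2w(1-y),\qquad Q(y)\ge Q(y)-Q(1)\ge2(1-w)(1-y).$$
Hence $Q(y)\ge(1-w)Q(y')$.

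Now use (9), (18) and $(r+p)/(r+\ell)\ge\min(1,z)$. The integral in (11) is at least $\ell/\sqrt{\max_{[z_1\ell,1]}Q}$ times
$$\int_{z_1}^{1/\ell_0}\Big(\frac17-(1-z)^2\Big)\min(1,z)\,dz-1.275\int_0^{z_1}\Big(z^2-\Big(2z-\frac67\Big)_+\Big)dz.$$
The first integral exceeds $0.060$ and the second is below $0.043$, so this expression is positive.

### B. Case (ii)

Assume that (i) fails. Then $\mu>0$ and the peak $\hat p=1$ lies inside the interval. Write $p=\sin\psi$, with $\psi<\pi/2$ on the rising branch and $\psi>\pi/2$ on the falling branch. By Lemma 1,
$$\sqrt{S(0)}\,dt=\frac{r+p}{r+b_\mu}\sqrt{\frac{S(0)}{S(p)}}\,d\psi,\qquad d\psi=\frac{\ell\,|dz|}{\sqrt{1-\ell^2z^2}},\qquad S(0)\le S(p). \tag{19}$$
We integrate $\Psi+\omega/7$ against this measure.

Let $\Psi_0(\psi)$ denote $\Psi$ evaluated with $\ell=\ell_0$ and $k=1-z$. Up to the cutoff $\psi=\pi-\arcsin(3\ell_0/7)$, its primitive is
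$$\frac{2(1-\cos\psi)}{\ell_0}-\frac{6\psi}7-\frac{\psi-\sin\psi\cos\psi}{2\ell_0^2}.$$
Beyond the cutoff, only the last term varies. With $y_1=z_1\ell_0<0.504$ and $\psi_1=\arcsin y_1$, this gives
$$N_1:=-\int_0^{\psi_1}\Psi_0<0.1871,\qquad N_2:=-\int_{\pi-\psi_1}^{\pi}\Psi_0<0.0368,$$
$$\int_{\psi_1}^{\pi-\arcsin0.79}\Psi_0>0.1887,\qquad 0.2253<\int_{\psi_1}^{\pi-\psi_1}\Psi_0<0.2255. \tag{20}$$

Put $\nu=\ell_0/(a+\ell_0)\ge\kappa$. We bound three zones. The integrand is nonnegative outside them.

*1) The zone $p\ge y_1$.* Lemma 1 gives $\kappa w\le p(0)<0.504$. Since $\omega\ge\kappa w$, it follows that $(1+\omega)\sqrt{1-\kappa w}\ge1$. Also $S(0)/S(p)\ge(1-\kappa w)/(1+\kappa/2)$ and $0\le\Psi_0\le\Psi\le\frac17$. Therefore
$$\Big(\Psi+\frac\omega7\Big)\sqrt{\frac{S(0)}{S(p)}}\ge\Big(1-\frac\nu4\Big)\Psi_0,\qquad \frac{r+p}{r+\ell}\ge1-\nu\Big(1-\frac p{\ell_0}\Big)_+.$$
Counting both branches,
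$$\int_{p\ge y_1}\Psi_0\Big(1-\frac p{\ell_0}\Big)_+d\psi\le\frac{2\ell_0}{\sqrt{1-\ell_0^2}}\int_0^{1/\sqrt7}\Big(\frac17-k^2\Big)k\,dk<0.0142.$$
Let $A<0.2255$ be the integral of $\Psi_0$ over this zone. The zone contributes at least $A-0.071\nu$.

*2) The rising zone $z<z_1$.* Here $4v^2\le\mu v\le p^2+2ap+2v^2p$ and $p\le y_1$. Thus $r\le r_1:=1.34a+0.09$. The contribution is at least
$$-\int_0^{z_1}\Big((1-z)^2-\frac17\Big)\frac{r_1+\ell z}{r_1+\ell}\,\frac{\ell\,dz}{\sqrt{1-\ell^2z^2}}.$$
The integral increases with $\ell$, so we may put $\ell=\ell_0$. The middle factor is then at most $1-\nu(1-z)/1.34$. Since $\int_{1/\sqrt7}^1(k^2-\frac17)k\,dk=\frac9{49}$, the zone contributes at least
$$-N_1+\frac{9\ell_0}{49\cdot1.34}\,\nu\ge-N_1+0.11\nu.$$

*3) The falling zone $z<z_1$.* By (18) and (19), it contributes at least $-N_2(1+0.275\nu)\ge-N_2-0.011\nu$.

The terms in $\nu$ have a positive sum. If the third zone is empty, (ii) and (20) give $A>0.1887>N_1$. Otherwise $A>0.2253>N_1+N_2$. In both cases (11) is positive. ∎

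## Appendix II: Estimates for the Affine Profile

We prove (14) in the setting of Lemma 3, assuming $K>(1+\omega)/7$.

### A. Reduction to zero final velocity

Once $z$ has reached $1$, we have $|k|\le1-0.79U<0.16$ on the rest of the interval. So $K>\frac17$ forces $z(\theta_f)<1$. Hence $\mu>0$ and $\theta_f$ lies on the rising branch.

While $z\le1$ on that branch, the derivative
$$\frac{dz}{d\theta}=\frac{\sqrt{Q(p)}}\ell\cdot\frac{r+\ell}{r+p}$$
decreases. So $k$ is convex until it vanishes, and the mean of $k^2$ over that part is at most $k(\theta_f)^2/3$. The remaining part has mean below $\frac17$. Therefore
$$K\le k(\theta_f)^2/3. \tag{21}$$

Now vary $\theta_f$ with all else fixed. Since $v_b-\tan\theta$ is concave and $q\ge0$,
$$\frac{dK}{d\theta_f}=\frac{K-k(\theta_f)^2}\Theta\le-\frac{2K}\Theta,\qquad \frac{d\Lambda}{d\theta_f}=\frac{(v_b-v_f)(\Lambda-q(\theta_f))}{\int(v_b-v)\,d\theta}\le\frac{2\Lambda}\Theta.$$
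Lowering $\theta_f$ thus increases $K$, which preserves the assumption and (21), and does not decrease $K\Lambda$. It suffices to treat $\theta_f=0$.

With $z_0=z(0)$, equation (12) gives $n=z_0+\frac\ell2(1-z_0)^2\le(1+z_0^2)/2$. If $n>0.55$, then $z_0>0.316$ and $\omega>0.1$. By (21), $K<0.156<(1+\omega)/7$, a contradiction. So $n\le0.55$.

### B. The squared deviation

Let $\theta(z)$ be the inverse of the rising branch, extended by zero for $z<z_0$. Put $x=2\theta(U)$. For $y=\ell U$, the roots in (10) have product at most $a+\ell U/2\le1$, so $x\le\pi/2$.

By (12), $q/z$ increases along the rising branch up to $z=U$. Hence $\sin2\theta(z)\le Bz$, where $B=(\sin x)/U$. For $z\le1$ this gives $\theta(z)\le0.602z$, and so $\theta\cot\theta\ge1-0.124z^2$. Multiplying (13) by $2\theta/\sin2\theta$, we obtain for $z_0\le z\le1$
$$m\,\theta(z)\le\frac{\arcsin(Bz)}B-n(2z-z^2)(1-0.124z^2). \tag{22}$$
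Since $n\le0.55$, the right side is always at least $-nz(\frac2{11}-z)_+$. Adding $nz(\frac2{11}-z)_+$ to it makes (22) valid on all of $[0,1]$.

Let $I_1=\int_0^{\theta(1)}k^2d\theta=\int_0^12(1-z)\theta(z)\,dz$. Integration gives
$$mI_1\le\int_0^1\frac{(1-z)^2\,dz}{\sqrt{1-B^2z^2}}-n\Big(\frac12-\frac{0.248}{15}-\frac13\Big(\frac2{11}\Big)^3\Big).$$
To evaluate the remaining integrals, use
$$F(\phi)=\int_0^\phi(U\cos\phi'-1)^2d\phi'=\Big(1+\frac{U^2}2\Big)\phi+\frac{U^2}4\sin2\phi-2U\sin\phi,$$
and put $\phi_1=\arccos(1/U)$. The integral in the bound on $mI_1$ is $\frac13$ plus a power series in $B^2$ with positive coefficients and no constant term. At $B=1/U$ it equals $U[F(\pi/2)-F(\phi_1)]<0.35202$. Hence
$$mI_1\le\tfrac13+0.0187\sin^2x-0.481n.$$

Let $I_2$ be the integral of $k^2$ over $[\theta(1),\theta_b]$. There, $k\ne0$ only for $z\in[1,U]$ on the rising branch and $z\in[0.79U,U]$ on the falling branch. Since $S$ increases and $\hat p\ge\ell U$, we have $Q(p)\ge m^2\ell^2(1-z^2/U^2)$ at these points. By (9) and $\ell\le2n$,
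$$m\,d\theta\le\Big(1+\frac n7\Big)\frac{|dz|}{\sqrt{1-z^2/U^2}}.$$
Thus $mI_2\le(1+\frac n7)\,U[F(\phi_1)+F(\arccos0.79)]\le0.00435\,(1+\frac n7)$. Adding the two bounds,
$$m\theta_bK\le0.3377+0.0187\sin^2x-0.48n. \tag{23}$$

The lower bound in (13) gives
$$m\theta_b\ge m\,\theta(U)\ge\frac{Ux}{\sin x}-n\ge U-n+\frac{\sin^2x}6.$$
Insert this into (23). Since $K/6>0.0187$, the terms in $\sin^2x$ can be dropped. This proves the second inequality of (14).

### C. The weighted mean

Integration by parts gives
$$\Lambda=\frac{m(\tan\theta_b-\theta_b)}{2G(\theta_b)},\qquad G(\theta)=\int_0^\theta\phi\sec^2\phi\,d\phi.$$
We claim that
$$\Lambda\le\frac{m\theta_b}3\Big(1-\frac{\theta_b^2}{10}\Big). \tag{24}$$
Write $\tan\theta=\sum_{j\ge0}t_j\theta^{2j+1}$, where $t_j=2(2/\pi)^{2j+2}\sum_{i\ \rm odd}i^{-2j-2}$. This sequence is log-convex, so $t_j/t_{j-1}\in[2/5,\,4/\pi^2]$ for $j\ge2$.

In the series of $2(\theta-\theta^3/10)G(\theta)-3(\tan\theta-\theta)$, the coefficients of $\theta^3$ and $\theta^5$ vanish. For $j\ge3$, the coefficient of $\theta^{2j+1}$ is
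$$\frac{2j-1}jt_{j-1}-\frac{2j-3}{10(j-1)}t_{j-2}-3t_j\ge\Big(\frac54-\frac{12}{\pi^2}\Big)t_{j-1}>0.$$
This proves (24).

Finally, $\sin^2x$ is concave as a function of $x^2$ for $0\le x\le\pi/2$. Its tangent at $x=1$ gives $\sin^2x\le0.254+0.455x^2$. Combining (23), (24) and $\theta_b\ge x/2$,
$$K\Lambda\le\frac{0.34245+0.00851x^2-0.48n}3\Big(1-\frac{x^2}{40}\Big)\le\frac{0.34245}3-0.16\Big(1-\frac{\pi^2}{160}\Big)n.$$
This is at most $0.1142-0.15n$, which completes (14). ∎

## References

[1] A. Alvarez Prado, V. Nenchev, and C. Rathgeber, "Optimizing energy-efficient braking trajectories with anticipatory road data for automated vehicles," arXiv:2406.17604, 2024.

[2] A. Sciarretta, G. De Nunzio, and L. Ojeda, "Optimal ecodriving control: Energy-efficient driving of road vehicles as an optimal control problem," *IEEE Control Systems*, vol. 35, pp. 71–90, 2015.

[3] P. G. Howlett and J. Cheng, "Optimal driving strategies for a train on a track with continuously varying gradient," *J. Austral. Math. Soc. Ser. B*, vol. 38, pp. 388–410, 1997.

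[4] Y. Wang, Y. Zhao, S. A. Bortoff, and K. Ueda, "A real-time energy-optimal trajectory generation method for a servomotor system," Mitsubishi Electric Research Laboratories, Tech. Rep. TR2014-095, 2014.

[5] F. N. Tzortzoglou, L. E. Beaver, and A. A. Malikopoulos, "Closed-form characterization of constrained double-integrator optimal control," arXiv:2604.13007, 2026.

[6] J. S. Park, "Motion profile planning of repetitive point-to-point control for maximum energy conversion efficiency under acceleration conditions," *Mechatronics*, vol. 6, pp. 649–663, 1996.

[7] H. Everett III, "Generalized Lagrange multiplier method for solving problems of optimum allocation of resources," *Operations Research*, vol. 11, pp. 399–417, 1963.

[8] J. Favard, "Sur les valeurs moyennes," *Bull. Sci. Math.*, vol. 57, pp. 54–64, 1933.
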